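\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\SI}{\mathcal{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
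\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ov}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the length and weight of decompositions of conjugate partial-symmetric tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fu, Jiang and Li proved that a conjugate partial-symmetric (CPS) tensor is a finite real linear combination of rank-one CPS tensors. Such a decomposition has a length, the number of its terms, and a weight, the sum of their norms. In dimension $n$ and order $2d$, almost every tensor needs length at least $\rho=\binom{n+d-1}{d}^2/(2n-1)$, and every tensor needs weight at least its nuclear norm. We show that one exact decomposition can come close to both limits. For fixed $d\ge2$ and $0<\eps\le1$ and all large $n$, every CPS tensor has a decomposition of length at most $(1+\eps)\rho$ and weight at most $C_d\,\eps^{-6}$ times its nuclear norm. Earlier results give length $(2+o(1))\rho$ with no control of the weight. We also find the price of an almost minimal weight: the worst-case length needed to come within a factor $1+\eta$ of the nuclear norm is of order $\rho/\eta$, for all $n^{-1/2}\le\eta\le1$.

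\vspace{0.25cm}
\noindent{\bf Keywords:} conjugate partial-symmetric tensor, rank-one decomposition, maximal rank, nuclear norm, spectral sparsification

\vspace{0.25cm}
\noindent{\bf Mathematics Subject Classification:} 15A69, 15B57, 15A60, 60B20
\end{abstract}

\section{Introduction}

The spectral decomposition of a Hermitian matrix is economical in two ways. It has the fewest possible rank-one terms, and the sum of the norms of those terms is also the least possible. We call these two quantities the \emph{length} and the \emph{weight} of a decomposition. For tensors of higher order they compete. A shortest decomposition may consist of huge terms that nearly cancel~\cite{DL08}, and a lightest one need not be shortest~\cite{FL18}. This paper concerns the conjugate partial-symmetric (CPS) tensors of Jiang et al.~\cite{JLZ16}. They are the coefficient tensors of real-valued forms of bidegree $(d,d)$ on $\C^n$, and they also describe symmetric mixed states in quantum mechanics~\cite{DFLW17}. The basic structure theorem, due to Fu, Jiang and Li~\cite[Theorem 3.2]{FJL18}, says that each of them can be written as
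\begin{equation}\label{eq:dec}
\TT=\sum_{j=1}^r\lambda_j\,\ov{\ba_j}^{\otimes d}\otimes\ba_j^{\otimes d},\qquad \lambda_j\in\R,\quad \ba_j\in\C^n,\quad\|\ba_j\|=1,
\end{equation}
with $r$ finite. The theorem bounds neither the length $r$ nor the weight $\sum_j|\lambda_j|$.

Several results treat the two quantities separately. Put
\[
N:=\binom{n+d-1}{d},\qquad \rho:=\frac{N^2}{2n-1}.
\]
Counting parameters shows that $r\ge\rho$ for almost every $\TT$. Blekherman and Teitler~\cite{BT15} proved that a maximal real rank is at most twice the corresponding generic complex rank. Here the latter is at most $\rho+2n-1$ by Taveira Blomenhofer and Casarotti~\cite[Theorem 4.8]{BC23}. Thus length $(2+o(1))\rho$ always suffices for fixed $d\ge2$, and this is the best asymptotic bound we know of for CPS tensors. For three-way tensors without symmetry, Buczy\'nski and Micha{\l}ek~\cite{BM26} recently removed the factor two. They construct a decomposition of zero at which the summation map is a submersion, and then scale an arbitrary tensor into a neighborhood of zero. The size of that neighborhood, and hence the weight, is not estimated. On the other side, the least weight is a nuclear norm $\|\TT\|_*$; see Friedland and Lim~\cite{FL18}. Carath\'eodory's theorem attains it with $N^2=(2n-1)\rho$ terms. Maurey's sampling argument~\cite{P81}, whose consequences for tensors are studied in~\cite{DKN20}, uses fewer terms but gives only an approximation.

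We control the two quantities together. Our main result, Theorem~\ref{thm:main}, states that if $d\ge2$, $0<\eps\le1$ and $n\ge n_0(d,\eps)$, then \emph{every} CPS tensor has an \emph{exact} decomposition~\eqref{eq:dec} with
\begin{equation}\label{eq:main}
r\le(1+\eps)\rho\qquad\text{and}\qquad\sum_{j=1}^r|\lambda_j|\le C_d\,\eps^{-6}\,\|\TT\|_*.
\end{equation}
Thus any decomposition, however long, can be replaced by one of nearly the generic length, and the weight grows by a factor that depends neither on the tensor nor on the dimension. The bound on $r$ is asymptotically sharp. The factor in the weight cannot be lowered to $1+o(1)$: Theorem~\ref{thm:trade} shows that weight $(1+\eta)\|\TT\|_*$ is always attainable with length $O(\rho/\eta)$, and that this order is necessary when $n^{-1/2}\le\eta\le1$. The assumption $d\ge2$ in~\eqref{eq:main} is needed, since the identity matrix requires about $2\rho$ terms.

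Starting from a decomposition of zero is the idea of~\cite{BM26}, which is the closest work to ours in method. Two further obstacles stand between that idea and~\eqref{eq:main}. First, the differential must have a right inverse whose norm is independent of $n$. We obtain one from a random matrix estimate. Second, the vectors $\ba_j$ must be allowed to move by distances of constant order, and such a move can change the differential greatly in operator norm. We show that the change is small after a correction with few additional terms, and we run a Newton iteration in which the numbers of additional terms are summable.

Section~\ref{sec:prep} fixes notation and collects the tools. Section~\ref{sec:short} proves~\eqref{eq:main} and derives its consequences for ranks and for partial-symmetric tensors. Section~\ref{sec:trade} treats decompositions of almost minimal weight.

\section{Preparations}\label{sec:prep}

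We fix $d\ge2$ and write
\[
k:=2d-1,\qquad m:=n^k.
\]
The letters $C$ and $c$ denote positive constants that depend only on $d$ and may change from line to line. Note that $cm\le\rho\le m$, and that $\rho/m\to1/(2(d!)^2)\le1/8$ as $n\to\infty$. The phrase ``$n$ is large'' allows a threshold depending on $d$ and on the other fixed parameters of a statement, but not on any tensor or subspace.

Vectors are set in boldface and tensors in calligraphic type. The Euclidean norm of a vector, matrix, tensor or tuple of vectors is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the \emph{real part} of the standard Hermitian inner product. The operator norm is $\|\cdot\|_\op$, and a superscript $*$ denotes an adjoint. We put $[n]:=\{1,\dots,n\}$ and $\be_\alpha:=\be_{\alpha_1}\otimes\be_{\alpha_2}\otimes\cdots$ for a tuple $\alpha$ of indices. A tensor of order $k$ is also regarded as a vector in $\C^m$, and a tensor of order $2d$ as an $m\times n$ matrix.

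\subsection{Length and weight}

A tensor $\TT\in(\C^n)^{\otimes2d}$ is \emph{partial-symmetric} (PS) if it is unchanged by permutations of its first $d$ modes and by permutations of its last $d$ modes. It is \emph{CPS} if, in addition, exchanging these two groups of modes conjugates its entries. The CPS tensors form a real space $V=V_n$ of dimension $N^2$. The orthogonal projection $\Pi$ onto $V$ averages over the $(d!)^2$ permutations just described and then takes the Hermitian part. For $\ba\in\C^n$, let
\[
\psi(\ba):=\ov\ba^{\otimes d}\otimes\ba^{\otimes(d-1)},\qquad \phi(\ba):=\psi(\ba)\otimes\ba\in V.
\]
The real differential of $\phi$ is
\begin{equation}\label{eq:diff}
\phi'(\ba)\bv=2d\,\Pi(\psi(\ba)\otimes\bv).
\end{equation}

\begin{definition}
A decomposition of $\TT\in V$ is an identity $\TT=\sum_{j=1}^r\lambda_j\phi(\ba_j)$ with $\lambda_j\in\R$. Its length is $r$ and its weight is $\sum_j|\lambda_j|\,\|\ba_j\|^{2d}$. The least length is the CPS rank of $\TT$, and the least weight is its nuclear norm $\|\TT\|_*$.
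\end{definition}

The vectors can always be normalized. The unit ball of $\|\cdot\|_*$ is the convex hull of the compact set $\{\pm\phi(\ba):\|\ba\|=1\}$, so the least weight is attained. The tensors admitting a decomposition with given upper bounds on length and weight form a compact set. Since a term is smoothly parametrized by $\R\times\C\mathrm{P}^{n-1}$, which has dimension $2n-1$, the tensors of CPS rank less than $\rho$ form a null set.

\subsection{Polarization and dictionaries}

We begin with a polarization formula. As in~\cite[Lemma 3.1]{FJL18}, it comes from averaging over roots of unity.

\begin{lemma}\label{lem:pol}
For $\bx_1,\dots,\bx_{2d}\in\C^n$, the tensor $\Pi(\bx_1\otimes\dots\otimes\bx_{2d})$ has a decomposition of length at most $C$ and weight at most $C\prod_i\|\bx_i\|$.
\end{lemma}
\begin{proof}
We may assume $\|\bx_i\|=1$. Let $\xi_1,\dots,\xi_{2d}$ be independent uniform $(d+2)$-th roots of unity. Put $\ba=\sum_{i\le d}\xi_i\ov{\bx_i}+\sum_{i>d}\xi_i\bx_i$ and $\chi=\prod_{i\le d}\xi_i\prod_{i>d}\ov{\xi_i}$. In the expansion of $\chi\phi(\ba)$, each $\xi_i$ has an exponent of absolute value at most $d+1$. A term therefore has mean zero unless all exponents vanish, that is, unless the first $d$ modes use each $i\le d$ once and the last $d$ modes use each $i>d$ once. Applying $\Pi$ gives $\ex[(\re\chi)\phi(\ba)]=(d!)^2\,\Pi(\bx_1\otimes\dots\otimes\bx_{2d})$. This is an average of $(d+2)^{2d}$ terms with $\|\ba\|\le2d$.
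\end{proof}

In particular, $\|\cdot\|_*$ is within a factor $C$ of the ordinary tensor nuclear norm on $V$. Expanding $\phi(\ba+\bv)$, we also obtain, for $\|\ba\|\le2$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
\|\phi'(\ba)\bv\|_*&\le C\|\bv\|&&\text{for all }\bv,\\
\|\phi(\ba+\bv)-\phi(\ba)-\phi'(\ba)\bv\|_*&\le C\|\bv\|^2&&\text{for }\|\bv\|\le2.
\end{aligned}
\end{equation}

\begin{definition}
A dictionary is a finite set $\Omega$ of tensors $\bx_1\otimes\dots\otimes\bx_k$ of norm one. The cost of $\X\in V$ in $\Omega$ is
\[
|\X|_\Omega:=\min\Big\{\sum_{\U\in\Omega}\|\bw_\U\|:\ \X=\sum_{\U\in\Omega}\Pi(\U\otimes\bw_\U),\ \bw_\U\in\C^n\Big\},
\]
with $|\X|_\Omega=\infty$ if there is no such expression.
\end{definition}

The cost is subadditive and does not increase when $\Omega$ is enlarged. By Lemma~\ref{lem:pol}, a tensor of finite cost has a decomposition with
\begin{equation}\label{eq:cost}
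\text{length}\le C\,\#\Omega,\qquad\text{weight}\le C|\X|_\Omega.
\end{equation}
A dictionary can thus be reused any number of times without increasing the length. Taking $\Omega=\{\be_\alpha:\alpha\in[n]^k\}$ and applying the Cauchy--Schwarz inequality to the rows of $\TT$, we see that every $\TT\in V$ has a decomposition with
\begin{equation}\label{eq:crude}
\text{length}\le Cm,\qquad\text{weight}\le C\sqrt m\,\|\TT\|.
\end{equation}

\subsection{Sparsification and concentration}

\begin{lemma}[Maurey; see~\cite{P81}]\label{lem:maurey}
For $\TT\in V$ and real $s>0$, one can write $\TT=\SI+\RR$, where $\SI$ has a decomposition of length at most $s$ and weight at most $\|\TT\|_*$, and $\|\RR\|\le\sqrt{2/s}\,\|\TT\|_*$.
\end{lemma}
\begin{proof}
If $s<1$, take $\SI=0$. Otherwise, $\TT$ is the mean of a random tensor $\pm\|\TT\|_*\phi(\ba)$ with $\|\ba\|=1$. The average $\SI$ of $\lfloor s\rfloor\ge s/2$ independent copies satisfies $\ex\|\TT-\SI\|^2\le\|\TT\|_*^2/\lfloor s\rfloor$.
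\end{proof}

The theorem of Batson, Spielman and Srivastava~\cite[Theorem 3.1]{BSS12} contains the following statement: if $\sum_j\bv_j\bv_j^\T=I$ on a Euclidean space $E$, then there are $t_j\ge0$, at most $4\dim E$ of them nonzero, with $I\preceq\sum_jt_j\bv_j\bv_j^\T\preceq9I$. We need an unweighted consequence. Results of this kind, and the device of enlarging the subspace, appear in~\cite{BDM14,LT22}. A subscript $S$ denotes restriction to the coordinates, or rows, in $S$.

\begin{lemma}\label{lem:select}
Let $p\in[m]$, and let $Z\subseteq\C^m$ be a complex subspace of dimension at most $p$. There is $S\subseteq[m]$ with $\#S\le12p$ such that $\|\bz_S\|^2\ge\frac{p}{18m}\|\bz\|^2$ for all $\bz\in Z$.
\end{lemma}
\begin{proof}
Partition $[m]$ into $p$ blocks of size at most $2m/p$. Let $E\subseteq\R^m$ be spanned by their indicator vectors and by the real and imaginary parts of the vectors of $Z$, so that $\dim E\le3p$. The projections $\bv_j$ of the coordinate vectors onto $E$ satisfy $\|\bv_j\|^2\ge p/(2m)$. Apply the theorem above to them and let $S=\{j:t_j>0\}$. From $t_j\|\bv_j\|^2\le9$ we get $t_j\le18m/p$. Hence $\|\bz\|^2\le\sum_jt_j|z_j|^2\le(18m/p)\|\bz_S\|^2$.
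\end{proof}

We also use four standard inequalities.
\begin{enumerate}
\item[(P1)] \cite[Theorem 1.5]{T12}. For complex $d_1\times d_2$ matrices $M_l$ and independent uniform signs $\xi_l$, the probability that $\|\sum_l\xi_lM_l\|_\op\ge t$ is at most $(d_1+d_2)e^{-t^2/(2v)}$, where $v$ is the larger of $\|\sum_lM_lM_l^*\|_\op$ and $\|\sum_lM_l^*M_l\|_\op$.
\item[(P2)] \cite[Theorem 1.4]{T12}. Let $X_j$ be independent centered Hermitian $d_1\times d_1$ matrices with $\|X_j\|_\op\le\mu$ and $\|\sum_j\ex X_j^2\|_\op\le v$. The probability that $\lambda_{\max}(\sum_jX_j)\ge t$ is at most $d_1\exp(-t^2/(2v+2\mu t/3))$.
\item[(P3)] (Efron--Stein; \cite[Theorem 3.1]{BLM13}). If $f$ and $f_i$ are bounded functions of independent variables and $f_i$ does not depend on the $i$-th one, then $\ex|f-\ex f|^2\le\sum_i\ex|f-f_i|^2$.
\item[(P4)] (Hypercontractivity; \cite[Chapter 5]{J97}). A real polynomial $f$ of degree $k$ in a standard Gaussian vector satisfies $\ex f^4\le9^k(\ex f^2)^2$. For homogeneous $f$ the same holds on the unit sphere, since the Gaussian radius $R$ is independent of the direction and $\ex R^{4k}\ge(\ex R^{2k})^2$.
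\end{enumerate}

\section{Short decomposition with bounded weight}\label{sec:short}

In this section we construct a small decomposition of zero, combine rotated copies of it into a well-conditioned one, and deform the result into a decomposition of a given tensor.

\subsection{Decomposition of zero}

A unitary matrix $U$ acts isometrically on $V$ by $\ov U^{\otimes d}\otimes U^{\otimes d}$, sending $\phi(\ba)$ to $\phi(U\ba)$. Let $H\subseteq V$ be the invariant subspace of tensors whose contraction over modes $1$ and $d+1$ vanishes. Its dimension is $h=N^2-O(n^{2d-2})$. Its complexification is the space of harmonic polynomials of bidegree $(d,d)$, on which every operator commuting with the unitary group is a scalar~\cite[Section 12.2]{R80}.

The first lemma plays the role of the spanning cancellation in~\cite[Lemma 3.1]{BM26}.

\begin{lemma}\label{lem:zero}
Let $\ell\ge2$ be even, $b=\ell+2$ and $n>k\ell$. There are unit vectors $\ba_t$ and signs $\sigma_t$, indexed by $t\in[b]^k$, and a subspace $W\subseteq H$ of dimension $w=2(n-k\ell)\ell^k$, such that
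\begin{enumerate}
\item[(i)] $\sum_t\sigma_t\phi(\ba_t)=0$;
\item[(ii)] every $\Y\in W$ equals $\sum_t\sigma_t\phi'(\ba_t)\bv_t$ for some vectors with $\sum_t\|\bv_t\|^2\le C\|\Y\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each of two orthogonal $(\ell/2)$-dimensional subspaces of $\R^\ell$, take the vertices of a regular simplex inscribed in the unit sphere. Call the resulting vectors $\bx_1,\dots,\bx_b$, and put $s_j=1$ on the first simplex and $s_j=-1$ on the second. Then
\begin{equation}\label{eq:simplex}
\sum_js_j=0,\qquad\sum_j\bx_j=\sum_js_j\bx_j=0,\qquad\sum_j\bx_j\bx_j^\T=\frac b\ell I.
\end{equation}
Divide the first $k\ell$ coordinates of $\C^n$ into $k$ blocks of size $\ell$, and let $F$ be the complex span of the remaining coordinate vectors. Write $\bx^{(i)}$ for $\bx\in\R^\ell$ placed in block $i$, and define
\[
\ba_t=k^{-1/2}\sum_{i=1}^k\bx_{t_i}^{(i)},\qquad\sigma_t=\prod_{i=1}^ks_{t_i}.
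\]
Expand $\phi(\ba_t)=\ba_t^{\otimes2d}$ according to the block used in each mode. As $2d<2k$, each term uses some block $i$ at most once. Its signed sum over $t_i$ vanishes by~\eqref{eq:simplex}, which proves (i).

Given a tuple $\bw=(\bw_\alpha)_{\alpha\in[\ell]^k}$ of vectors in $F$, set
\[
\bv_t=\sigma_t\Big(\frac\ell b\Big)^{k/2}\sum_\alpha\Big(\prod_{i=1}^k(\bx_{t_i})_{\alpha_i}\Big)\bw_\alpha.
\]
By~\eqref{eq:simplex}, $\sum_t\|\bv_t\|^2=\|\bw\|^2$. In the expansion of $\sum_t\sigma_t\ba_t^{\otimes k}\otimes\bv_t$, a term that omits a block vanishes because $\sum_j\bx_j=0$. The remaining terms add up to $(b/(k\ell))^{k/2}\X$, where
\[
\X=\sum_\alpha\sum_{\pi}\be^{(\pi(1))}_{\alpha_{\pi(1)}}\otimes\dots\otimes\be^{(\pi(k))}_{\alpha_{\pi(k)}}\otimes\bw_\alpha
\]
and $\pi$ runs over the permutations of $[k]$. We have $\|\X\|^2=k!\,\|\bw\|^2$. The tensor $\Pi\X$ is the average of the $2d$ tensors obtained by moving the last mode of $\X$ to each possible position, with a conjugation when that position is among the first $d$. These have disjoint supports, so $\|\Pi\X\|^2=\|\X\|^2/(2d)$. Every nonzero entry of $\Pi\X$ has distinct indices, so $\Pi\X\in H$. By~\eqref{eq:diff}, the real linear map $\bw\mapsto\Y=\sum_t\sigma_t\phi'(\ba_t)\bv_t$ takes values in $H$ and satisfies $\|\Y\|^2\ge(2d)!\,k^{-k}\|\bw\|^2$. Let $W$ be its image.
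\end{proof}

Let $P_U$ be the orthogonal projection onto the rotated subspace $UW$. Apply the rotated form of (ii) to $\Y=P_U\X$ and use $\|\Y\|^2=\langle\X,\Y\rangle$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:dominate}
\|P_U\X\|^2\le C\sum_t\|\phi'(U\ba_t)^*\X\|^2\qquad(\X\in V).
\end{equation}

\subsection{Conditioning of the differential}

We next show that slightly more than $h/w$ random copies of $W$ cover almost all of $H$ in a stable way. The proof uses the resolvent method for the Marchenko--Pastur law~\cite{MP67}; see~\cite{AHH12} for that law in the case of random product vectors.

\begin{lemma}\label{lem:mp}
Fix an even $\ell\ge2$ and $\gamma\in(1,2]$. Put $q=\lceil\gamma h/w\rceil$ and $\beta=\frac12(\gamma^{1/4}-1)(\gamma^{1/2}-1)$. For large $n$, there are unitary matrices $U_1,\dots,U_q$ such that the operator $A=\sum_{i=1}^qP_{U_i}$ on $H$ has at most $h/\log^7n$ eigenvalues in $[0,\beta]$.
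\end{lemma}
\begin{proof}
In this proof, $O(\cdot)$ allows constants depending on $d,\ell,\gamma$, and $\widetilde O(\cdot)$ also allows fixed powers of $\log n$. Thus $w=O(n)$ and $q=O(n^k)$. Take independent Haar distributed $U_i$. Identify $H$ with $\R^h$ and write $P_{U_i}=B_iB_i^\T$, where $B_i$ has $w$ orthonormal columns.

For $\ba$ uniform on the unit sphere, the quadratic form $\X\mapsto\ex\|\phi'(\ba)^*\X\|^2$ on $H$ is invariant and has trace at most $2n(2d)^2$. It is therefore $O(n^{-k})\|\X\|^2$. The real coordinates of $\phi'(\ba)^*\X$ are homogeneous of degree $k$ in $(\re\ba,\im\ba)$. Hence (P4), \eqref{eq:dominate} and Minkowski's inequality yield
\begin{equation}\label{eq:fourth}
\ex\|B_i^\T\X\|^4=O(n^{-2k})\|\X\|^4\qquad(\X\in H).
\end{equation}

Let $y=\log^{-8}n$ and $z=x+\ii y$ with $x\in[0,\beta]$; all estimates are uniform in $x$. Put $G=(A-zI)^{-1}$. Let $G_1$ be the same resolvent with summand $1$ omitted, and $G_{1i}$ the one with summands $1$ and $i$ omitted. These are complex symmetric matrices of operator norm at most $1/y$. With $Q=B_1^\T G_1B_1$, the resolvent identity gives
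\begin{gather}
(I-B_1^\T GB_1)(I+Q)=I,\label{eq:res1}\\
G_{1i}-G_1=G_{1i}B_i\,(I-B_i^\T G_1B_i)\,B_i^\T G_{1i}.\label{eq:res2}
\end{gather}
By invariance, $\ex G_1=g_1I$ for a scalar $g_1$, so the conditional mean of $Q$ given $U_1$ is $g_1I$. Apply (P3) to the entries of $Q$, conditionally on $U_1$. By~\eqref{eq:res2},
\[
\ex\|Q-g_1I\|^2\le(1+1/y)^2\sum_{i=2}^q\ex\|B_i^\T G_{1i}B_1\|^4=\widetilde O(qw^2n^{-2k})=\widetilde O(n^{-1}).
\]
For the middle step, apply~\eqref{eq:fourth} and Minkowski's inequality to the real and imaginary parts of the $w$ columns of $G_{1i}B_1$, which are independent of $U_i$. The last step uses $k\ge3$.

Let $g=\ex\tr G/h$ and $\tau=\ex\tr(B_1^\T GB_1)/w$. Since $G-G_1$ has rank at most $w$, we have $|g-g_1|\le2w/(hy)$. Taking expected traces in~\eqref{eq:res1} and in $AG=I+zG$ now gives
\[
(1-\tau)(1+g)=1+\widetilde O(n^{-1/2}),\qquad 1+zg=\frac{qw}h\,\tau=\gamma\tau+\widetilde O(n^{-k}).
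\]
We claim that $\im g=O(y)$. We may assume $\im g\ge y$, so that $|g|,|1+g|\ge y$. Eliminating $\tau$, we find that
\[
z':=\frac\gamma{1+g}-\frac1g=z+\widetilde O(n^{-1/2}).
\]
For large $n$ it follows that $|z'|<2\beta$ and
\begin{equation}\label{eq:imag}
0<\im z'=\Big(\frac1{|g|^2}-\frac\gamma{|1+g|^2}\Big)\im g\le2y.
\end{equation}
Thus $\sqrt\gamma\,|g|<|1+g|\le1+|g|$, and so $1/|g|>\sqrt\gamma-1$. If $|1+g|\le\gamma^{3/4}|g|$, then $|z'|\ge(\gamma^{1/4}-1)/|g|>2\beta$, which is false. The bracket in~\eqref{eq:imag} is therefore at least $(1-\gamma^{-1/2})(\sqrt\gamma-1)^2$, proving the claim.

All eigenvalues of $A$ contribute positively to $\im\tr G$, and each one in $[x-y,x+y]$ contributes at least $1/(2y)$. The expected number in this interval is thus $O(y^2h)$. Covering $[0,\beta]$ by $O(1/y)$ such intervals gives an expected total of $O(yh)$, which is less than $h/\log^7n$ for large $n$.
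\end{proof}

The exceptional directions can be handled by a small dictionary, whatever their position in $V$.

\begin{lemma}\label{lem:patch}
Fix $0<\eps\le1$ and let $n$ be large. For every subspace $Y\subseteq V$ with $\dim Y\le n^{2d}/\log^6n$, there are a real linear map $K$ from $V$ to a Euclidean space and a dictionary $\Omega$ with $\#\Omega\le15\eps m$ such that
\[
\|K\|_\op\le\sqrt2,\qquad\|K\X\|\ge\frac\eps{30}\|\X\|\ \text{ for }\X\in Y,\qquad|K^*\omega|_\Omega\le4\sqrt m\,\|\omega\|\ \text{ for all }\omega.
\]
\end{lemma}
\begin{proof}
Regard tensors as $m\times n$ matrices, and let $X_1,\dots,X_\nu$ be an orthonormal basis of the complex span $Y_\C$ of $Y$. Put $M=\sum_iX_iX_i^*$. Let $Z\subseteq\C^m$ be spanned by the eigenvectors of $M$ with eigenvalue above $n/\log^3n$, and let $Q$ be the projection onto $Z^\perp$. Since $\tr M=\nu\le\dim Y$, we have $\dim Z\le m/\log^3n$. Lemma~\ref{lem:select} with $p=\lceil\eps m\rceil$ gives a set $S$ with
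\begin{equation}\label{eq:rows}
\#S\le13\eps m,\qquad\|\bz_S\|^2\ge\frac\eps{18}\|\bz\|^2\quad(\bz\in Z).
\end{equation}

For $\bx\in\C^n$, define $D(\bx):Y_\C\to\C^m$ by $D(\bx)X=QX\bx$. For any orthonormal basis $(\bx_j)$ of $\C^n$,
\begin{equation}\label{eq:variance}
\sum_jD(\bx_j)^*D(\bx_j)\preceq I,\qquad\sum_jD(\bx_j)D(\bx_j)^*=QMQ\preceq\frac n{\log^3n}I.
\end{equation}
Following Ailon and Chazelle~\cite{AC09}, take a Fourier basis with random signs,
\[
\bx_j=n^{-1/2}\sum_{l=1}^n\xi_l\,e^{2\pi\ii jl/n}\be_l.
\]
By~\eqref{eq:variance} for the coordinate basis, (P1) applies to each $D(\bx_j)$ with $v\le\log^{-3}n$. A union bound lets us fix the signs so that all the operators $F_j=D(\bx_j)^*D(\bx_j)$ have norm at most $\mu=C\log^{-2}n$. Then $\sum_jF_j^2\preceq\mu I$.

Let $\delta_j\in\{0,1\}$ be independent with mean $\eps$, and let $S'=\{j:\delta_j=1\}$. By (P2), $\sum_j(\eps-\delta_j)F_j\preceq(\eps^2/800)I$ except with probability at most $n^{2d}\exp(-c\eps^4\log^2n)$. Also $\#S'\le2\eps n$ with probability at least $1/2$. Fix an outcome with both properties, so that
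\begin{equation}\label{eq:cols}
\sum_{j\in S'}\|X\bx_j\|^2\ge\sum_{j\in S'}\|QX\bx_j\|^2\ge\eps\|QX\|^2-\frac{\eps^2}{800}\|X\|^2\qquad(X\in Y).
\end{equation}

Define $KX=(X_S,(X\bx_j)_{j\in S'})$. Clearly $\|K\|_\op\le\sqrt2$. Let $X\in Y$ have norm one. If $\|QX\|\ge\sqrt\eps/20$, then~\eqref{eq:cols} gives $\|KX\|^2\ge\eps^2/800\ge(\eps/30)^2$. Otherwise, \eqref{eq:rows} applied to the columns of $X-QX$ gives
\[
\|X_S\|\ge\frac{19}{20}\sqrt{\frac\eps{18}}-\frac{\sqrt\eps}{20}\ge\frac\eps{30}.
\]
Finally, splitting $\omega$ into pieces $\omega_\alpha,\omega_{j\alpha'}\in\C^n$, we have
\[
K^*\omega=\sum_{\alpha\in S}\Pi(\be_\alpha\otimes\omega_\alpha)+\sum_{j\in S'}\ \sum_{\alpha'\in[n]^{k-1}}\Pi(\be_{\alpha'}\otimes\omega_{j\alpha'}\otimes\ov{\bx_j}).
\]
As $d\ge2$, the last two modes may be exchanged under $\Pi$. Let $\Omega$ consist of the tensors $\be_\alpha$ and $\be_{\alpha'}\otimes\ov{\bx_j}$ with indices as in these sums. Then $\#\Omega\le15\eps m$, and the Cauchy--Schwarz inequality gives $|K^*\omega|_\Omega\le\sqrt{15\eps m}\,\|\omega\|$.
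\end{proof}

Given signs $\sigma_1,\dots,\sigma_r$ and tuples $\ba,\bv\in(\C^n)^r$, write
\[
\Phi(\ba):=\sum_{j=1}^r\sigma_j\phi(\ba_j),\qquad J_{\ba}\bv:=\sum_{j=1}^r\sigma_j\phi'(\ba_j)\bv_j.
\]
The three lemmas combine to solve the linearized problem.

\begin{proposition}\label{prop:linear}
Fix $0<\eps\le1$ and let $n$ be large. There are $r\le\min\{(1+4\eps)\rho,m\}$, signs $\sigma_1,\dots,\sigma_r$, a tuple $\ba^0$ of unit vectors with $\Phi(\ba^0)=0$, a dictionary $\Omega_0$ with $\#\Omega_0\le15\eps m$, and a real linear map $\Gamma:V\to(\C^n)^r$ such that
\[
\|\Gamma\|_\op\le L,\qquad|\RR-J_{\ba^0}\Gamma\RR|_{\Omega_0}\le L\sqrt m\,\|\RR\|\quad(\RR\in V),
\]
where $L=C\eps^{-2}\ge1$.
\end{proposition}
\begin{proof}
Choose an even $\ell$ with $(1+2/\ell)^k\le1+\eps$, and apply Lemma~\ref{lem:mp} with $\gamma=1+\eps$, for which $\beta\ge c\eps^2$. Let $\ba^0$ consist of all the vectors $U_i\ba_t$, with signs $\sigma_t$. Then $\Phi(\ba^0)=0$ and
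\[
r=q(\ell+2)^k\le(1+o(1))(1+\eps)^2\rho\le(1+4\eps)\rho\le m.
\]
Let $Y$ be the sum of $H^\perp\subseteq V$ and the eigenspaces of $A$ with eigenvalue at most $\beta$. Its dimension is at most $n^{2d}/\log^6n$, so Lemma~\ref{lem:patch} provides $K$ and $\Omega_0$.

Let $\X\in V$ have norm one. By~\eqref{eq:dominate},
\[
\|J_{\ba^0}^*\X\|^2\ge c\sum_i\|P_{U_i}\X\|^2\ge c\beta\dist(\X,Y)^2.
\]
If $\dist(\X,Y)\ge\eps/100$, this is at least $c\eps^4$. Otherwise, comparing $\X$ with its projection onto $Y$ gives $\|K\X\|\ge0.99\eps/30-\sqrt2\,\eps/100\ge\eps/100$. Thus the adjoint of $(\bv,\omega)\mapsto J_{\ba^0}\bv+K^*\omega$ is bounded below by $c\eps^2$, and this map has a linear right inverse of norm at most $C\eps^{-2}$. Let $\Gamma$ be its first component. The bound on $|K^*\omega|_{\Omega_0}$ finishes the proof.
\end{proof}

\subsection{Decomposition of an arbitrary tensor}

We now have to follow the differential as the vectors move. The key observation is that its change factors through a matrix with only $m$ rows, to which column selection in the style of Boutsidis, Drineas and Magdon-Ismail~\cite{BDM14} applies.

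\begin{lemma}\label{lem:move}
Let $r\le m$ and $0<s\le m$, and let $\ba,\ba'\in(\C^n)^r$ satisfy $\|\ba_j\|,\|\ba'_j\|\le2$ for all $j$. There are a dictionary $\Omega$ with $\#\Omega\le Cs$ and a real linear map $\Delta:(\C^n)^r\to V$ such that, for all $\bu$,
\[
\|\Delta\|_\op\le C\frac{\sqrt m}s\|\ba'-\ba\|,\qquad|(J_{\ba'}-J_{\ba}-\Delta)\bu|_\Omega\le C\sqrt{\frac ms}\,\|\ba'-\ba\|\,\|\bu\|.
\]
\end{lemma}
\begin{proof}
Put $\bz_j=2d\sigma_j(\psi(\ba'_j)-\psi(\ba_j))\in\C^m$. By telescoping, $\bz_j$ is a sum of $k$ outer products of vectors, each of norm at most $C\|\ba'_j-\ba_j\|$. Let $M$ be the $m\times m$ matrix with columns $\bz_j$, and regard $\bu$ as the $m\times n$ matrix with rows $\bu_j^\T$, padding both with zeros. Then $\|M\|\le C\|\ba'-\ba\|$ and $(J_{\ba'}-J_{\ba})\bu=\Pi(M\bu)$. If $s<1$, take $\Omega=\emptyset$ and $\Delta=J_{\ba'}-J_{\ba}$.

Otherwise let $p=\lfloor s\rfloor$, and let $P$ be the projection onto the span $Z$ of $p$ leading right singular vectors of $M$. Then $\|M(I-P)\|_\op\le\|M\|/\sqrt s$. Take $S$ from Lemma~\ref{lem:select}. The map $P:\C^S\to Z$ has adjoint $\bz\mapsto\bz_S$, so it has a right inverse of norm at most $\sqrt{18m/p}$. Composing this inverse with $P$ gives an $m\times m$ matrix $X$ whose rows outside $S$ vanish, with
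\[
P(I-X)=0,\qquad\|X\|_\op\le6\sqrt{m/s}.
\]
Set $\Delta\bu=\Pi(M(I-X)\bu)$. Since $M(I-X)=M(I-P)(I-X)$, we get $\|\Delta\|_\op\le7\|M\|\sqrt m/s$. What remains is
\[
\Pi(MX\bu)=\sum_{j\in S\cap[r]}\Pi\big(\bz_j\otimes(X\bu)_j\big).
\]
Let $\Omega$ consist of the normalized nonzero outer products making up these $\bz_j$. The cost is at most $C\sum_{j\le r}\|\ba'_j-\ba_j\|\,\|(X\bu)_j\|\le C\|\ba'-\ba\|\,\|X\|_\op\|\bu\|$.
\end{proof}

\begin{proposition}\label{prop:newton}
Fix $0<\eps\le1$ and let $n$ be large. Every $\TT\in V$ has a decomposition of length at most $(1+C\eps)\rho$ and weight at most $C\eps^{-5}\sqrt m\,\|\TT\|$.
\end{proposition}
\begin{proof}
Take the data of Proposition~\ref{prop:linear}. Put $\delta=c_0\eps L^{-2}$, where $0<c_0\le1$ will be chosen small in terms of $d$. The constants in the induction below do not depend on $c_0$. By homogeneity we may assume $\|\TT\|=\delta\sqrt m$.

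For $i\ge0$ we construct a tuple $\ba^i$, a dictionary $\Omega_i$, a real linear map $\Delta_i$ and tensors $\X_i,\RR_i$. With $J_i=J_{\ba^i}$, they will satisfy
\begin{gather}
\TT=\Phi(\ba^i)+\X_i+\RR_i,\qquad\max_j\|\ba^i_j\|\le2-2^{-i},\label{eq:inv1}\\
\|\RR_i\|\le4^{-i}\delta\sqrt m,\qquad|\X_i|_{\Omega_i}\le(1-2^{-i})m,\label{eq:inv2}\\
\|\Delta_i\|_\op\le\frac{1-2^{-i}}{2L},\qquad|(J_i-J_0-\Delta_i)\bu|_{\Omega_i}\le(1-2^{-i})\sqrt m\,\|\bu\|\ \text{ for all }\bu.\label{eq:inv3}
\end{gather}
Moreover, $\Omega_{i+1}$ will be obtained by adding at most $Cs_i$ elements to $\Omega_i$, where $s_i=2^{-i}\eps m$. We start with $\X_0=0$, $\RR_0=\TT$ and $\Delta_0=0$. Suppose that stage $i$ has been reached.

\emph{Solving the linear equation.} As $\|\Delta_i\Gamma\|_\op\le1/2$, we can define $\RR'=(I+\Delta_i\Gamma)^{-1}\RR_i$, and $\|\RR'\|\le2\|\RR_i\|$. Put $\bv=\Gamma\RR'$. Then $\RR_i=\RR'+\Delta_i\bv$, so
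\[
\Y:=\RR_i-J_i\bv=(\RR'-J_0\Gamma\RR')-(J_i-J_0-\Delta_i)\bv.
\]
Proposition~\ref{prop:linear} and~\eqref{eq:inv3} give
\begin{equation}\label{eq:step}
\|\bv\|\le2L\delta\,4^{-i}\sqrt m,\qquad|\Y|_{\Omega_i}\le4L\delta\,4^{-i}m\le4c_0\,4^{-i}m.
\end{equation}

\emph{Moving the vectors.} Let $\ba_j^{i+1}=\ba^i_j+\bv_j$ if $\|\bv_j\|\le2^{-i-1}$, and $\ba_j^{i+1}=\ba_j^i$ otherwise. This preserves the norm bound in~\eqref{eq:inv1}. Put $\E=\Phi(\ba^i)+J_i\bv-\Phi(\ba^{i+1})$. By~\eqref{eq:taylor}, an index of the first kind contributes at most $C\|\bv_j\|^2$ to $\|\E\|_*$, and one of the second kind at most $C\|\bv_j\|\le C2^{i+1}\|\bv_j\|^2$. Hence
\[
\|\E\|_*\le C2^i\|\bv\|^2\le Cc_0\,\eps\delta\,8^{-i}m.
\]

\emph{Reducing the error.} Apply Lemma~\ref{lem:maurey} with $s=s_i$ to write $\E=\SI+\RR_{i+1}$, and put $\X_{i+1}=\X_i+\Y+\SI$. The identity in~\eqref{eq:inv1} then holds at stage $i+1$. For each term $\lambda\phi(\bc)$ of $\SI$, with $\|\bc\|=1$, add $\psi(\bc)$ to the dictionary. The cost of $\SI$ becomes at most $\|\E\|_*$, and
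\begin{equation}\label{eq:gain1}
\|\RR_{i+1}\|\le\sqrt{2/s_i}\,\|\E\|_*\le Cc_0\,4^{-i}\delta\sqrt m,\qquad|\Y+\SI|_{\Omega_{i+1}}\le Cc_0\,2^{-i}m.
\end{equation}

\emph{Correcting the differential.} Apply Lemma~\ref{lem:move} to $\ba^i$ and $\ba^{i+1}$ with $s=s_i$. Adding its dictionary completes $\Omega_{i+1}$, and we put $\Delta_{i+1}=\Delta_i+\Delta$. Since $\|\ba^{i+1}-\ba^i\|\le\|\bv\|$, \eqref{eq:step} gives
\begin{equation}\label{eq:gain2}
\|\Delta\|_\op\le\frac{Cc_0\,2^{-i}}L,\qquad|(J_{i+1}-J_i-\Delta)\bu|_{\Omega_{i+1}}\le Cc_0\,2^{-i}\sqrt m\,\|\bu\|.
\end{equation}
Choose $c_0$ so that $Cc_0\le1/4$ in~\eqref{eq:gain1} and~\eqref{eq:gain2}. Then~\eqref{eq:inv2} and~\eqref{eq:inv3} hold at stage $i+1$, completing the induction.

As $\sum_is_i=2\eps m$, all the dictionaries have size at most $C\eps m$. By~\eqref{eq:cost}, each tensor $\TT-\RR_i=\Phi(\ba^i)+\X_i$ has a decomposition of length at most $r+C\eps m\le(1+C\eps)\rho$ and weight at most $4^dr+Cm\le Cm$. Since $\RR_i\to0$, compactness gives the same bounds for $\TT$. Finally, $m=\delta^{-1}\sqrt m\,\|\TT\|$ and $\delta^{-1}\le C\eps^{-5}$.
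\end{proof}

One more sampling step replaces the Euclidean norm by the nuclear norm and yields the main result.

\begin{theorem}\label{thm:main}
For every $d\ge2$ there is a constant $C_d$ with the following property. If $0<\eps\le1$ and $n\ge n_0(d,\eps)$, then every CPS tensor $\TT$ of dimension $n$ and order $2d$ can be written as
\[
\TT=\sum_{j=1}^r\lambda_j\,\ov{\ba_j}^{\otimes d}\otimes\ba_j^{\otimes d}
\]
with real $\lambda_j$ and unit vectors $\ba_j\in\C^n$, where
\[
r\le\frac{1+\eps}{2n-1}\binom{n+d-1}d^2\qquad\text{and}\qquad\sum_{j=1}^r|\lambda_j|\le C_d\,\eps^{-6}\,\|\TT\|_*.
\]
\end{theorem}
\begin{proof}
Write $\TT=\SI+\RR$ by Lemma~\ref{lem:maurey} with $s=\eps m$, and decompose $\RR$ by Proposition~\ref{prop:newton}. The total length is at most $(1+C\eps)\rho$. The total weight is at most
\[
\|\TT\|_*+C\eps^{-5}\sqrt m\,\sqrt{\frac2{\eps m}}\,\|\TT\|_*\le C\eps^{-6}\|\TT\|_*.
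\]
It remains to replace $\eps$ by $\eps/C$.
\end{proof}

For a Hermitian matrix, the squares of the eigenvalues add up to the squared Euclidean norm. An inequality of this form survives in higher order.

\begin{corollary}\label{cor:flat}
Fix $0<\eps\le1$ and let $n$ be large. Every $\TT\in V$ has a decomposition~\eqref{eq:dec} with $r\le(1+\eps)\rho$,
\[
\max_j|\lambda_j|\le C\eps^{-7}\frac{\|\TT\|_*}\rho\qquad\text{and}\qquad\sum_j\lambda_j^2\le C\eps^{-13}\|\TT\|^2.
\]
\end{corollary}
\begin{proof}
Let $\TT\ne0$, apply Theorem~\ref{thm:main} with $\eps/2$, and let $\Lambda$ be the weight obtained. With $\tau=2\Lambda/(\eps\rho)$, split the $j$-th term into $\lceil|\lambda_j|/\tau\rceil$ equal parts. This adds at most $\eps\rho/2$ terms. The new coefficients are at most $\tau$ in absolute value, and their squares sum to at most $\tau\Lambda$. By~\eqref{eq:crude}, $\|\TT\|_*^2\le C\rho\|\TT\|^2$.
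\end{proof}

Allowing complex $\lambda_j$ in~\eqref{eq:dec} produces exactly the PS tensors~\cite[Corollary 3.3]{FJL18}, and the least length is then called the PS rank. That statement is sharpened in the same way.

\begin{corollary}\label{cor:ps}
Fix $0<\eps\le1$ and let $n$ be large. Every PS tensor has an expression~\eqref{eq:dec} with complex coefficients, of length at most $2(1+\eps)\rho$ and weight at most $C\eps^{-6}$ times the least weight of any such expression. As $n\to\infty$, the maximal CPS rank and the maximal PS rank are asymptotic to $n^{2d-1}/(2(d!)^2)$ and $n^{2d-1}/(d!)^2$, respectively.
\end{corollary}
\begin{proof}
A PS tensor is uniquely $\X+\ii\Y$ with $\X,\Y\in V$. Taking real and imaginary parts of the coefficients shows that the weight of any expression for it is at least $\max\{\|\X\|_*,\|\Y\|_*\}$. Apply Theorem~\ref{thm:main} to $\X$ and $\Y$. The ranks are bounded below by the parameter counts $\rho$ and $2N^2/(2n)$, and these match the upper bounds as $\eps\to0$.
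\end{proof}

\section{Trade-off between length and weight}\label{sec:trade}

We turn to weights close to the minimum. Let $\len_n(\kappa)$ be the least $s$ such that every $\TT\in V_n$ has a decomposition of length at most $s$ and weight at most $\kappa\|\TT\|_*$. Lemma~\ref{lem:maurey} with $s=m$, followed by~\eqref{eq:crude}, shows that
\begin{equation}\label{eq:constant}
\len_n(C)\le Cm\qquad\text{for all }n.
\end{equation}
With a larger $s$, the same argument gives $\len_n(1+\eta)\le Cm/\eta^2$ for $0<\eta\le1$. We show that the correct exponent of $1/\eta$ is one.

\subsection{Upper bound}

The following lemma is the volume sampling bound of Derezi\'nski and Warmuth~\cite{DW18} and of Nikolov, Singh and Tantipongpipat~\cite{NST19}. We include the short proof in the complex case.

\begin{lemma}\label{lem:volume}
Let $\bff\in\C^p$ be a finitely supported random vector with $\ex\bff\bff^*=I$, let $M\in\C^{p\times n}$, and let $s\ge p$ be an integer. There are $\bff_1,\dots,\bff_s$ in the support of $\bff$ and $\bw_1,\dots,\bw_s\in\C^n$ with
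\[
M=\sum_{i=1}^s\bff_i\bw_i^\T,\qquad\sum_{i=1}^s\|\bw_i\|^2\le\frac{\|M\|^2}{s-p+1}.
\]
\end{lemma}
\begin{proof}
Let $F$ have $s$ independent copies of $\bff$ as columns, and put $G=FF^*$. The Cauchy--Binet formula gives $\ex\det G=\binom sp p!$. For a unit vector $\bx$, the number $\bx^*\adj(G)\bx$ is the determinant of the compression of $G$ to $\bx^\perp$, so its mean is $\binom s{p-1}(p-1)!$. Therefore
\[
\ex\Big[\frac{\|M\|^2}{s-p+1}\det G-\tr\big(M^*\adj(G)M\big)\Big]=0.
\]
The bracket is nonpositive when $G$ is singular, and $G$ is nonsingular with positive probability. So some nonsingular $G$ satisfies $\tr(M^*G^{-1}M)\le\|M\|^2/(s-p+1)$. Take the rows of $F^*G^{-1}M$ as the $\bw_i^\T$.
\end{proof}

The lemma shortens a decomposition but destroys the symmetry of its terms. Duality shows that the damage is only of second order.

\begin{proposition}\label{prop:upper}
For all $n$ and $0<\eta\le1$, we have $\len_n(1+\eta)\le Cm/\eta$.
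\end{proposition}
\begin{proof}
Let $\|\TT\|_*=1$, and write $\TT=\sum_j\theta_j\sigma_j\phi(\ba_j)$ with unit vectors $\ba_j$, signs $\sigma_j$, and $\theta_j>0$ of sum one. By duality there is $\PP\in V$ with $\langle\PP,\TT\rangle=1$ and $|\langle\PP,\phi(\ba)\rangle|\le\|\ba\|^{2d}$ for all $\ba$. The nonnegative function $\|\ba\|^{2d}-\sigma_j\langle\PP,\phi(\ba)\rangle$ must vanish at $\ba_j$, and so must its differential. By~\eqref{eq:diff},
\begin{equation}\label{eq:critical}
\sigma_j\langle\PP,\psi(\ba_j)\otimes\bv\rangle=\langle\ba_j,\bv\rangle\qquad(\bv\in\C^n).
\end{equation}

Let $\Sigma=\sum_j\theta_j\psi(\ba_j)\psi(\ba_j)^*$, and work in its range, of dimension $p\le m$. Let $\bff$ equal $\Sigma^{-1/2}\psi(\ba_j)$ with probability $\theta_j$, so that $\ex\bff\bff^*=I$. The matrix $M=\Sigma^{-1/2}\TT$ is the product of the matrix with columns $\sqrt{\theta_j}\,\Sigma^{-1/2}\psi(\ba_j)$, whose operator norm is one, and the matrix with rows $\sqrt{\theta_j}\,\sigma_j\ba_j^\T$. Thus $\|M\|\le1$. Apply Lemma~\ref{lem:volume} with $s=m+\lceil m/\eta\rceil$. After relabeling the chosen indices, with repetitions allowed, we obtain
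\[
\TT=\sum_{i=1}^s\mu_i\sigma_i\,\psi(\ba_i)\otimes\bb_i,\qquad\mu_i\ge0,\quad\|\bb_i\|=1,\quad\sum_i\mu_i\le\sqrt{\frac s{s-m}}\le1+\eta.
\]
Pairing with $\PP$ and using~\eqref{eq:critical} gives $\sum_i\mu_i\langle\ba_i,\bb_i\rangle=1$. Hence $\sum_i\mu_i\|\bb_i-\ba_i\|^2\le2\eta$.

Put $\bc_i=\ba_i+(\bb_i-\ba_i)/(2d)$. Then $\|\bc_i\|\le1$ and $\Pi(\psi(\ba_i)\otimes\bb_i)=\phi(\ba_i)+\phi'(\ba_i)(\bc_i-\ba_i)$. By~\eqref{eq:taylor},
\[
\Big\|\TT-\sum_i\mu_i\sigma_i\phi(\bc_i)\Big\|_*\le C\eta.
\]
Decompose this remainder by~\eqref{eq:constant}. We get a decomposition of $\TT$ of length at most $s+Cm$ and weight at most $1+C\eta$. Replace $\eta$ by $\eta/C$.
\end{proof}

\subsection{Lower bound}

For the converse, we use tensors whose light decompositions are forced to lie near a set of small dimension.

\begin{proposition}\label{prop:lower}
For all $n$ and $n^{-1/2}\le\eta\le1$, we have $\len_n(1+\eta)\ge cm/\eta$.
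\end{proposition}
\begin{proof}
Write $s=\len_n(1+\eta)$. Let $c_1\in(0,1]$ be a small constant, to be fixed in terms of $d$. If $\eta>c_1$, the bound $s\ge\rho$ suffices. Otherwise put $p=\lfloor c_1/\eta\rfloor$ and $q=\lfloor n/p\rfloor$, so that $1\le p\le q$ and $n/2\le pq\le n$. Identify the first $pq$ coordinates of $\C^n$ with $\C^p\otimes\C^q$. Let $Z$ be the set of unit product vectors $\bx\otimes\by$, and let $B$ be the convex hull of $\pm\phi(Z)$.

\emph{Rounding to product vectors.} For $\bz\in\C^n$, let $M_{\bz}$ be the $p\times q$ matrix of its first $pq$ coordinates. The real-valued form $f(\bz)=\|\bz\|^{2d-4}\tr((M_{\bz}M_{\bz}^*)^2)$ has bidegree $(d,d)$, so it is a real linear function of $\phi(\bz)$. It equals one on $Z$. On the unit sphere, $0\le f(\bz)\le\|M_{\bz}\|_\op^2\le1$, and therefore
\[
\dist(\bz,Z)^2=2-2\|M_{\bz}\|_\op\le2(1-f(\bz)).
\]
Let $\TT$ be a nonnegative combination of elements of $\phi(Z)$ with total coefficient $\theta\le1$. It has a decomposition $\sum_{j\le s}\lambda_j\phi(\bz_j)$ with unit vectors and weight at most $(1+\eta)\theta$. Since $\sum_j\lambda_jf(\bz_j)=\theta$,
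\[
\sum_{\lambda_j<0}|\lambda_j|+\sum_{\lambda_j>0}\lambda_j(1-f(\bz_j))\le\eta.
\]
Delete the negative terms and move each remaining vector to a nearest point of $Z$. By~\eqref{eq:taylor} and the Cauchy--Schwarz inequality, this changes $\TT$ by at most $C\sqrt\eta$ in nuclear norm. Treating the positive and negative parts separately, we conclude that every element of $B$ has the form
\begin{equation}\label{eq:rounded}
\sum_{j=1}^{2s}\lambda_j\phi(\bx_j\otimes\by_j)+\E,\qquad\|\bx_j\|=\|\by_j\|=1,\quad\sum_j|\lambda_j|\le2,\quad\|\E\|_*\le C\sqrt\eta.
\end{equation}

\emph{Covering $B$.} The rule $\phi(\bx\otimes\by)\mapsto\phi(\bx)\otimes\phi(\by)$ preserves inner products, and so identifies the span of $B$ with $V_p\otimes_\R V_q$. Its dimension $D$ is at least $(pq)^{2d}/(d!)^4$. Under this identification,
\begin{equation}\label{eq:product}
\X\otimes\Y\in\|\X\|_*\|\Y\|_*\,B\qquad(\X\in V_p,\ \Y\in V_q).
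\end{equation}
For $0<\tau\le1$, take $\tau$-nets of the unit spheres of $\C^p$ and $\C^q$, and a $\tau$-net, in the $\ell_1$ norm, of the $\ell_1$ ball of radius two in $\R^{2s}$. Round the data of~\eqref{eq:rounded} to these nets. By~\eqref{eq:taylor}, \eqref{eq:product} and the usual volume bound for nets, there is a set $\mathfrak N$ with
\begin{equation}\label{eq:cover}
\#\mathfrak N\le(5/\tau)^{10sq},\qquad B\subseteq\mathfrak N+C\tau B+\{\E:\|\E\|_*\le C\sqrt\eta\}.
\end{equation}

\emph{A ball inside $B$.} The $2p^{2d}$ tensors $\Pi(\be_\alpha)$ and $\Pi(\ii\be_\alpha)$, $\alpha\in[p]^{2d}$, form a Parseval frame $(\F_\nu)$ of $V_p$, and $\|\F_\nu\|_*\le C$. Any $\X\in V_p\otimes V_q$ thus equals $\sum_\nu\F_\nu\otimes\X_\nu$ with $\sum_\nu\|\X_\nu\|^2=\|\X\|^2$. By~\eqref{eq:crude} in dimension $q$,
\[
\sum_\nu\|\F_\nu\|_*\|\X_\nu\|_*\le Cp^dq^{k/2}\|\X\|\le C\sqrt{D/q}\,\|\X\|.
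\]
By~\eqref{eq:product}, there is $c_2>0$, depending only on $d$, such that $t=c_2\sqrt q/D$ satisfies $t\G\in B$ for all $\G\in V_p\otimes V_q$ with $\|\G\|\le2\sqrt D$.

\emph{Packing $B$.} Let $\G$ be standard Gaussian in $V_p\otimes V_q$. The map $\phi$ is $2d$-Lipschitz on the unit sphere. Dudley's entropy bound~\cite[Chapter 13]{BLM13} and Markov's inequality therefore show that, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\|\G\|\le2\sqrt D,\qquad\max_{\|\bz\|=1}|\langle\G,\phi(\bz)\rangle|\le C\sqrt n,\qquad\max_{\bz\in Z}|\langle\G,\phi(\bz)\rangle|\le C\sqrt q.
\end{equation}
Bounding the Gaussian density by $(2\pi)^{-D/2}$ shows that any ball of radius $\sqrt D/2$ has measure at most $(e/4)^{D/2}$. So there are at least $\frac12(4/e)^{D/2}$ tensors satisfying~\eqref{eq:good} at mutual distances at least $\sqrt D/2$. Suppose that $\G$ and $\G'$ are two of them, and that $t\G$ and $t\G'$ use the same element of $\mathfrak N$ in~\eqref{eq:cover}. Then
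\[
\frac{c_2}4\sqrt q\le\langle\G-\G',t\G-t\G'\rangle\le C\tau\sqrt q+C\sqrt{\eta n}\le C(\tau+\sqrt{c_1})\sqrt q,
\]
because $\eta n\le2\eta pq\le2c_1q$. The constants $C$ and $c_2$ here do not depend on $\tau$ or $c_1$, so this is impossible once $\tau$ and $c_1$ are small in terms of $d$. Hence $(5/\tau)^{10sq}\ge\frac12(4/e)^{D/2}$. As $sq\ge1$, it follows that $s\ge cD/q\ge cpm\ge cm/\eta$.
\end{proof}

The two propositions together settle the order of the trade-off.

\begin{theorem}\label{thm:trade}
For every $d\ge2$ there are $c_d,C_d>0$ such that, for all $n$ and all $n^{-1/2}\le\eta\le1$,
\[
c_d\,\frac{n^{2d-1}}\eta\le\len_n(1+\eta)\le C_d\,\frac{n^{2d-1}}\eta.
\]
The upper bound holds for all $0<\eta\le1$.
\end{theorem}

In particular, there is $\eta_0>0$, depending only on $d$, with $\len_n(1+\eta_0)>2\rho$ for all large $n$. A constant loss in the weight, as in Theorem~\ref{thm:main}, is therefore unavoidable.

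We close with what remains open. We have not optimized the exponent $6$ or the threshold $n_0(d,\eps)$ in Theorem~\ref{thm:main}, and that theorem does not address fixed dimension with growing order. We also do not know whether the loss in weight must grow as $\eps\to0$, or whether a single constant $\kappa$ already gives $\len_n(\kappa)=(1+o(1))\rho$.

\end{document}
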